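# The Exact Constant in the Moment Inequality for Stopped Random Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, for every $p\ge2$, the smallest constant $B(p)$ such that $\mathbf E|S_\eta|^p\le B(p)^p\,\mathbf E|\xi(1)|^p\,\mathbf E\eta^{p/2}$ for all sums $S_n$ of centered i.i.d. random variables $\xi(i)$ and all finite stopping times $\eta$. It is the largest zero of the parabolic cylinder function $D_p$, which is Davis's constant for Brownian motion. No symmetry is assumed. The upper bound extends to Hilbert-space martingale differences with uniformly bounded conditional $p$-th moments.

*Key words:* random sum, stopping time, Wald identity, best constant, parabolic cylinder function, martingales.

## 1. Introduction

Let $(\Omega,F,\mathbf P)$ carry a filtration $\{F_n\}$ and an adapted sequence $\{\xi(i)\}$ of identically distributed centered random variables with variance $\sigma^2\in(0,\infty)$, where $\xi(n)$ is independent of $F_{n-1}$. Let $\eta\ge1$ be an a.s. finite stopping time. An index independent of the summands is a particular case. We write
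$$S_n=\sum_{i=1}^n\xi(i),\qquad |\zeta|_p=\mathbf E^{1/p}|\zeta|^p .$$
When $A=\mathbf E\eta<\infty$, the normed random sum is $S=S_\eta/(\sigma\sqrt A)$.

It is classical (Gut, 1988, Chapter I) that
$$|S_\eta|_p\le B(p)\,|\xi(1)|_p\,|\eta|_{p/2}^{1/2},\qquad p\ge2,\tag{0}$$
with a constant depending only on $p$. From now on $B(p)$ denotes the smallest such constant.

**The aim of this paper is to compute $B(p)$ for all real $p\ge2$.**

Wald's second identity gives $B(2)=1$. The study of higher moments of stopped sums goes back to (Chow et al., 1965). In (Migdashiev and Ostrovsky, 2004), inequality (0), with $|\eta|_p$ in place of $|\eta|_{p/2}$, is used to obtain exponential bounds for $S$. The constant used there is $Cp/\log p$, taken from (Hitczenko, 1990). The decoupling theorem of (Klass, 1988), combined with Doob's inequality and Lemma 2 below, gives the right order:
$$B(p)\le 18\cdot20^{1/p}\,p/\sqrt{p-1}.$$

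Exact results are known for Brownian motion $Z$. Let $z_p$ be the largest zero of $D_p$. Then $|Z_\tau|_p\le z_p|\tau|_{p/2}^{1/2}$ for $p\ge 2$, and the constant is exact (Davis, 1976). Here $z_2=1$, $z_3=\sqrt3$, $z_4^2=3+\sqrt6$, and $z_p\sim2\sqrt p$ (Carlen and Krée, 1991). For $p\ge3$, the same constant holds in the square function inequality for conditionally symmetric martingales (Wang, 1991). This gives (0) with constant $z_p$ for the simple symmetric walk when $p\ge3$. We know of no earlier determination of $B(p)$ for any $p>2$.

We prove that $B(p)=z_p$. The obstacle is that Davis's special function need not produce a supermartingale when the summands are skewed. For $p=3$ and $x\ge\sqrt{3t}$ this function is a positive multiple of $x^3-3xt$. Under the step $(x,t)\to(x+\xi,t+1)$ the mean increment of this polynomial is $\mathbf E\xi^3-3x(1-\sigma^2)$. Take the centered law on $\{e^{\varepsilon},-e^{-\varepsilon}\}$, rescaled so that $|\xi|_3=1$. Then $\mathbf E\xi^3\sim2\varepsilon$ and $1-\sigma^2=O(\varepsilon^2)$, so the increment is positive for small $\varepsilon>0$.

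Our remedy is to evaluate the special function at $\sqrt{x^2+c}$ instead of $|x|$. This creates a negative drift which absorbs the effect of the jumps, and the first step of the walk pays for the shift $c$. For $2<p<3$ we shift time as well.

Two known results will be needed. Put $h_a(r)=e^{r^2/4}D_a(r)$.

**Lemma 1** (Olver et al., 2010, Chapter 12). *For real $a$,*
$$h_a'=ah_{a-1},\qquad h_{a+1}=rh_a-ah_{a-1},\qquad h_a(r)\sim r^a\quad(r\to\infty).\tag{1}$$
*If $a>1$, then $h_a$ has a largest zero $z_a>0$. If $a<1$ and $\chi$ has the chi-square law with $1-a$ degrees of freedom, then*
$$h_a(r)=\mathbf E(r^2+\chi)^{a/2},\qquad r>0.\tag{2}$$

Below, $H$ is a real separable Hilbert space with norm $\|\cdot\|$, and $|\zeta|_p=\mathbf E^{1/p}\|\zeta\|^p$ for $H$-valued $\zeta$.

**Lemma 2** (Pinelis, 1994; Rio, 2009). *If $x\in H$, $p\ge2$, $|d|_p<\infty$ and $\mathbf Ed=0$, then $|x+d|_p^2\le\|x\|^2+(p-1)|d|_p^2$.*

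Indeed, let $x\neq0$ and $\varphi(s)=\mathbf E\|x+sd\|^p$. Hölder's inequality gives $\varphi''\le p(p-1)\varphi^{1-2/p}|d|_p^2$. Hence $(\varphi^{2/p})''\le2(p-1)|d|_p^2$, while $\varphi'(0)=0$.

*Throughout, $q=p/2$, $\nu=p-2$ and $z=z_p$. The letters $C$, $C_n$ stand for finite positive constants whose values play no role.*

## 2. Main theorem. Upper estimate. Examples

The upper estimate does not need independence.

**Theorem 1.** *Let $p\ge2$, and let $\{\xi(n)\}$ be $H$-valued martingale differences with $\mathbf E(\|\xi(n)\|^p\mid F_{n-1})\le K^p$ a.s. for all $n$, where $K$ is a constant. Then for every a.s. finite stopping time $\eta\ge1$,*
$$|S_\eta|_p\le z_p\,K\,|\eta|_{p/2}^{1/2}.\tag{3}$$
*If $p\ge3$, then moreover*
$$\big|\,\|S_\eta\|^2+(z_p^2-1)K^2\big|_{p/2}\le z_p^2K^2\,|\eta|_{p/2}.\tag{4}$$

**Proof.** We may take $K=1$. For $p=2$ the claim follows from orthogonality and Fatou's lemma, so let $p>2$.

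### Step 1. Reduction and common notation

We shall construct continuous functions $W_n$ on $H$, $n\ge1$, with $|W_n(x)|\le C_n(1+\|x\|^p)$, such that:

- **(I)** $W_n(x)\ge\|x\|^p-z^pn^q$;
- **(II)** $W_1(x)\le C(\|x\|^p-1)$;
- **(III)** $\mathbf EW_{n+1}(x+d)\le W_n(x)$ whenever $\mathbf Ed=0$ and $|d|_p\le1$.

By (III), applied to conditional laws, $\{W_n(S_n)\}_{n\ge1}$ is a supermartingale. By (II) its initial mean is at most zero. Optional stopping and (I) give $\mathbf E\|S_{\eta\wedge n}\|^p\le z^p\mathbf E\eta^q$, and Fatou's lemma gives (3).

By (1),
$$h_{a-1}(r)=e^{r^2/2}\int_r^\infty e^{-s^2/2}h_a(s)\,ds.$$
Hence $h_{p-1},h_{p-2},\dots$ are positive on $[z,\infty)$. Put
$$\beta_a=h_a/h_{a-1},\qquad \ell=z/\beta_\nu(z)>0.$$
Then $\beta_{a+1}=r-a/\beta_a$. Since $\beta_p(z)=0$, we obtain $\beta_{\nu+1}(z)=(\nu+1)/z$ and
$$z^2=\nu+1+\nu\ell.\tag{5}$$

For $r,t>0$ define
$$h_a(r,t)=t^{a/2}h_a(r/\sqrt t),\qquad \kappa=\frac{pz^p}{h_\nu(z)},\qquad V(r,t)=\frac{\kappa\,h_p(r,t)}{p(p-1)}.$$
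From (1) we get $V(z,1)=0$, $V_r(z,1)=pz^{p-1}$, and
$$V_{rr}=-2V_t=\kappa h_\nu(r,t),\qquad \frac{V_r}r\le\frac{V_{rr}}{\nu+1}\quad\text{wherever }h_{\nu-1}(r,t)>0.\tag{6}$$

The next observation is the source of the negative drift. Let $W(x)=\psi(r)$, where $r=\sqrt{\|x\|^2+c}$ and $c>0$. For a unit vector $\mathbf e$,
$$\partial_{\mathbf e}^2W=\omega\psi''+(1-\omega)\psi'/r,\qquad \omega=(x,\mathbf e)^2/r^2\le1-c/r^2 .$$
Therefore, if $g\ge0$, $\psi''\le g$ and $\psi'/r\le g/(\nu+1)$, then
$$\partial_{\mathbf e}^2W\le g\cdot\Big(1-\frac{\nu c}{(\nu+1)r^2}\Big).\tag{7}$$

### Step 2. The case $2<p<3$

Here $0<\nu<1$. By (2), relations (6) hold for all $r>0$, and
$$h_\nu(r,t)=Q(r^2,t),\qquad Q(y,t)=\mathbf E(y+t\chi)^{\nu/2},\qquad \mathbf E\chi=1-\nu .$$
The function $(y+t\chi)^{\nu/2-1}$ decreases in $\chi$, so it is negatively correlated with $\chi$. Thus
$$0\le Q_t\le Q_y.\tag{8}$$
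At the point $(z^2,1)$ we have $\nu\ell=2z^2Q_y/Q$, and homogeneity gives $\nu Q/2=z^2Q_y+Q_t$. Since $z\ge1$, (8) yields $1/2\le\ell\le1$. By (5),
$$1+3\nu/2\le z^2\le3 .$$

Put $f(y,m)=V(\sqrt y,m/z^2)$ and $N=-f_m=\frac{\kappa}{2z^2}Q(y,m/z^2)$. Then
$$f(y,m)=\int_m^yN(y,s)\,ds,\qquad N(y,y)=qy^{q-1},\qquad 0\le N_m\le N_y .$$
For $s\le y$ it follows that $N(\frac{y+s}2,\frac{y+s}2)\le N(y,s)\le N(y,y)$. Both inequalities are reversed for $s\ge y$. Hence, for all $y,m>0$,
$$2y^q-2\Big(\frac{y+m}2\Big)^q\le f(y,m)\le qy^{q-1}(y-m).\tag{9}$$
We define
$$W_n(x)=V\big(\sqrt{\|x\|^2+2},\ t_n\big),\qquad t_n=n-1+3/z^2,$$
and write $v=\|x\|^2$.

*Property (I).* By (9) and convexity,
$$W_n(x)=f(v+2,\ z^2n+3-z^2)\ge2(v+2)^q-(v+5-z^2)^q-(z^2n)^q .$$
Also
$$0<5-z^2\le4-\tfrac32\nu\le4-\tfrac{4\nu}{p}\log2\le4\cdot2^{-\nu/p}=2^{1+1/q}.$$
Minkowski's inequality for the vectors $(v,v)$ and $(2^{1+1/q},0)$ gives $(v+2^{1+1/q})^q+v^q\le2(v+2)^q$. This proves (I).

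*Property (II).* By (9), $W_1(x)=f(v+2,3)\le q(v+2)^{q-1}(v-1)$. Write
$$v^q-1=q(v-1)I^{q-1},\qquad I=\Big(\int_0^1(1+\theta(v-1))^{q-1}d\theta\Big)^{1/(q-1)},$$
and note that $0<q-1<1$. If $v\le1$, Jensen's inequality gives $I\le(v+1)/2\le(v+2)/3$. If $v\ge1$, the reverse Minkowski inequality gives
$$I\ge1+(v-1)q^{-1/(q-1)}\ge1+(v-1)/e\ge(v+2)/3 .$$
In both cases $W_1(x)\le3^{q-1}(v^q-1)$.

*Property (III).* Put $T=t_n+1$. For $0\le w\le1$,
$$1-\frac{\nu w}{\nu+1}\le\Big(1-\frac{3w}4\Big)^{\nu/2},$$
because the right side is concave and $2^\nu\le1+\nu$. We use (7) with $c=2$, the bound $r^2\le Y:=r^2+T\chi$, and the last inequality with $w=2/Y$. This gives, at every point $x$,
$$\partial_{\mathbf e}^2W_{n+1}(x)\le\kappa\,\mathbf E(Y-3/2)^{\nu/2}=\kappa\,Q(\|x\|^2+\tfrac12,\ T).$$
For $a\ge0$, the Hölder and Minkowski inequalities and Lemma 2 give
$$\mathbf E\Big[\|d\|^2\big(\|x+\theta d\|^2+a\big)^{\nu/2}\Big]\le\big(v+(p-1)\theta^2+a\big)^{\nu/2}.$$
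We apply this for each fixed value of $\chi$, with $a=\frac12+T\chi$. Taylor's formula and the concavity of $Q$ in $y$ then yield
$$\mathbf EW_{n+1}(x+d)-W_{n+1}(x)\le\kappa\int_0^1(1-\theta)\,Q\big(v+\tfrac12+(p-1)\theta^2,\,T\big)\,d\theta\le\frac\kappa2\,Q\Big(v+\frac12+\frac{p-1}6,\,T\Big).$$
By (8) and (6), the right side is at most
$$\frac\kappa2Q(v+1,t_n+1)\le\frac\kappa2Q(v+2,t_n)\le\frac\kappa2\int_{t_n}^{T}Q(v+2,s)\,ds=W_n(x)-W_{n+1}(x).$$
This proves (III).

### Step 3. Two lemmas for $p\ge3$

**Lemma 3.** *Let $\nu\ge1$ and $\beta=\beta_\nu$. On $[z,\infty)$ we have $r/\ell\le\beta\le r$ and $\beta'\ge1$. If $\nu\ge3$, then also $\beta'\le\nu/2$ there. Moreover,*
$$1\le\ell\le3,\qquad \ell^2+\ell\le\nu+1,\qquad \beta(z)\ge\sqrt3 .$$

**Proof.** We have $\beta=r-(\nu-1)/\beta_{\nu-1}\le r$, so $\ell\ge1$. By (1), $\beta\sim r$ at infinity and
$$\beta'=\nu-\beta(r-\beta).\tag{10}$$
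Let $J(r)=\exp\big(-\int_z^r(2\beta(s)-s)\,ds\big)$. Differentiating (10) once and twice, we find
$$\big(J(\beta'-1)\big)'=J(\beta-r),\qquad (J\beta'')'=2J\beta'(\beta'-1).$$
Both $J(\beta'-1)$ and $J\beta''$ vanish at infinity, since $\log J\sim-r^2/2$ while $\beta'$ and $\beta''$ grow at most polynomially. The first identity therefore gives $\beta'\ge1$, and then the second gives $\beta''\le0$. As $r\beta'\ge\beta$, the ratio $\beta/r$ is nondecreasing, so $\beta\ge r/\ell$.

By (5) and (10), $\beta'(z)=(\nu+1-\ell)/\ell^2$. Hence $\ell^2+\ell\le\nu+1$, and
$$\beta(z)^2=\frac{\nu\ell+\nu+1}{\ell^2}\ge1+\frac{\nu+1}\ell\ge2+\ell\ge3 .$$
If $\ell>2$, then $\beta(r)=r/2$ at some $r>z$. At that point (10) gives $r^2\le4\nu$, so $\ell\le3$ by (5).

Finally let $\nu\ge3$. The recurrence gives $\beta_{\nu-2}(z)\le z$, and hence $z\beta_{\nu-1}(z)\le z^2-\nu+2=\nu\ell+3$. It also gives $(\nu-1)\ell=(\ell-1)z\beta_{\nu-1}(z)$. Together these yield
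$$\nu\ell(2-\ell)\le4\ell-3 .$$
This is impossible for $1\le\ell\le5/4$, where the left side exceeds $2$ and the right side does not. So $\ell>5/4$, and the same inequality gives
$$\nu\ell^2+2\ell\ge(2\nu-2)\ell+3\ge2\nu+2 .$$
This says that $\beta'(z)\le\nu/2$. Concavity of $\beta$ completes the proof. ∎

**Lemma 4.** *Let $\nu\ge1$ and $k>0$. Let $\gamma$ be a positive convex function on $[0,\infty)$ with $\gamma(0)=1$, finite right derivative $\lambda$ at $0$, and $\gamma(u)\le(1+u/\sqrt6)^\nu$. Suppose that one of the following holds:*

- *(A) $\nu\le3$ and $1/k\le4\nu/3$;*
- *(B) $\nu\ge3$, $1/k\le3\nu$, and $\sqrt\gamma$ is convex.*

*Then for all $u\ge0$,*
$$\Lambda(u):=u\int_0^u\Big(\gamma-k\frac{\gamma'^2}\gamma\Big)db-\gamma(u)+\frac{\lambda u}2\le\frac{u^p-1}q .$$

**Proof.** The case $u=0$ is clear. With $v=u^2$, Taylor's formula reads
$$\frac{u^p-1}q=(v-1)+(v-1)^2\rho,\qquad \rho=\frac\nu2\int_0^1(1-\theta)\big(1+\theta(v-1)\big)^{\nu/2-1}d\theta .$$

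*Case (A), $0<v\le3$.* Put $w=\gamma(u)-1$ and $\mu=u^{-1}\int_0^u\gamma$. Convexity gives $\mu\le1+w/2$ and $\lambda u\le w$. The Cauchy–Schwarz inequality gives $u\int_0^u\gamma'^2/\gamma\ge w^2/\mu$. Therefore
$$\Lambda(u)-(v-1)\le\frac{(v-1)w}2-\frac{kw^2}\mu\le\frac{\mu}{16k}(v-1)^2\le\frac{\nu\mu}{12}(v-1)^2 .$$
It remains to check that $\nu\mu/12\le\rho$. We use $\mu\le\frac12\big(1+(1+u/\sqrt6)^\nu\big)$.

- If $\nu\le2$, then $\mu\le2$, and Jensen's inequality gives $\rho\ge\frac\nu4(5/3)^{-1/2}>\nu/6$.
- If $2\le\nu\le3$ and $v\le1$, then $\mu\le2$ and $\rho\ge\frac\nu2\int_0^1(1-\theta)^{3/2}d\theta=\nu/5$.
- If $2\le\nu\le3$ and $1\le v\le3$, then $\rho\ge\nu/4$, and $\mu\le3$ because $(1+1/\sqrt2)^3<5$.

*Case (B), $0<v\le3$.* Now put $w=\sqrt{\gamma(u)}-1$. Convexity of $\sqrt\gamma$ gives $u\int_0^u\gamma\le v(1+w+w^2/3)$ and $\lambda u/2\le w$. The Cauchy–Schwarz inequality gives $u\int_0^u\gamma'^2/\gamma\ge4w^2$. Therefore
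$$\Lambda(u)-(v-1)\le(v-1)w-\Big(1-\frac v3+4k\Big)w^2\le\frac{(v-1)^2}{4(1-v/3+4k)} .$$
For $v\le1$ the coefficient of $(v-1)^2$ is at most $3/8$, while $\rho\ge1/2$, since $(v^q-1)/q$ is nondecreasing in $q$ and $q\ge2$. For $1\le v\le3$ the coefficient is at most $1/(16k)\le\nu/4\le\rho$.

*Both cases, $u\ge\sqrt3$.* Here $1+u/\sqrt6\le u$, so $\gamma(u)\le u^\nu$. Also $\lambda\le\gamma'(u)$ and $\gamma'(u)\ge(\gamma(u)-1)/u\ge-1/u$. The function $\Lambda$ is locally Lipschitz, and almost everywhere
$$\Lambda'(u)\le\frac u2\big(1+\gamma(u)\big)+u\gamma(u)+\frac1{2u}\le\frac32u^{\nu+1}+\frac12\Big(u+\frac1u\Big)\le2u^{\nu+1}.$$
The last expression is the derivative of $(u^p-1)/q$. We conclude by integrating from $\sqrt3$. ∎

### Step 4. The case $p\ge3$

Let $U$ be Davis's function:
$$U(r,t)=\begin{cases}r^p-z^pt^q,& r\le z\sqrt t,\\ V(r,t),& r\ge z\sqrt t.\end{cases}$$
It is continuously differentiable for $r,t>0$, and
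$$g(r,t):=-2U_t=\kappa\,h_\nu\big(\max(r,z\sqrt t),\,t\big).$$
By (6) and $z^2\ge p-1$, we have $U_{rr}\le g$ off the curve $r=z\sqrt t$, and $U_r/r\le g/(\nu+1)$ everywhere.

By (1), $g$ is nondecreasing and convex in $r$. We have $h_\nu'/h_\nu=\nu/\beta$, and Lemma 3 gives $\beta(r+b)\ge\sqrt3+b$ for $r\ge z$, $b\ge0$. Since $g$ is constant in $r$ for $r\le z\sqrt t$, Lemma 3 and scaling yield
$$0\le\frac{g_r}g\le\frac{\nu\ell}r,\qquad g(r+b,t)\le g(r,t)\Big(1+\frac b{\sqrt{3t}}\Big)^\nu\quad(b\ge0).\tag{11}$$
If $\nu\ge3$, then $\sqrt g$ is convex in $r$ as well, because on $[z,\infty)$
$$(\sqrt{h_\nu})''=\frac{\nu\sqrt{h_\nu}}{2\beta^2}\Big(\frac\nu2-\beta'\Big)\ge0 .$$

We set
$$c=z^2-1=\nu(1+\ell),\qquad W(x,t)=U\big(\sqrt{\|x\|^2+c},\,t\big),\qquad W_n=W(\cdot,n).$$

*Property (I).* Since $\beta\le r$, the ratio $h_\nu(r)/r^\nu$ is nondecreasing on $[z,\infty)$. So $U_{rr}\ge pz^2r^\nu\ge p(p-1)r^\nu$ for $r>z\sqrt t$. Integrating twice gives $U\ge r^p-z^pt^q$ everywhere. Thus
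$$W_n(x)\ge(\|x\|^2+z^2-1)^q-z^pn^q .$$
This is stronger than (I). Used in Step 1, it gives (4) as well as (3).

*Property (II).* We show that $U(\sqrt{v+c},1)\le z^\nu(v^q-1)$ for $v\ge0$. Both sides vanish at $v=1$. Let $\delta(v)$ be the derivative of the left side. The derivative of the right side is $qz^\nu v^{\nu/2}$.

For $v\le1$ we have $\delta(v)=q(v+c)^{\nu/2}\ge qz^\nu v^{\nu/2}$, with equality at $v=1$.

For $v>1$ put $r^2=v+c$. Then $\delta$ is a constant multiple of $h_{\nu+1}(r)/r$, and
$$r\beta_{\nu+1}=r^2-\nu r/\beta\ge r^2-\nu\ell=v+\nu.$$
Hence
$$\frac{2\delta'}\delta=\frac{\nu+1}{r\beta_{\nu+1}}-\frac1{r^2}\le\frac{\nu+1}{v+\nu}-\frac1{v+c}\le\frac\nu v .$$
The last inequality holds because $\frac\nu v+\frac1{v+c}\ge\frac{\nu+1}{v+c/(\nu+1)}$ by convexity, and $c\le\nu(\nu+1)$ by Lemma 3. So $\delta(v)\le qz^\nu v^{\nu/2}$ for $v\ge1$, which proves (II).

*Property (III).* We interpolate along the path $s\mapsto(x+sd,\,n+s^2)$. For symmetric steps this device is known; see (Wang, 1991) and the appendix of (Ivanisvili et al., 2018). Here Lemma 4 takes the place of symmetry.

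Fix $x$ and $s\in(0,1]$. Put $T=n+s^2$ and $G(y)=g(\sqrt{\|y\|^2+c},T)$. The function $G$ is continuous and convex on $H$. So there is $a\in H$ such that $G(x+sd)\ge G(x)(1+(a,d))$ for all $d\in H$.

For a fixed $d=u\mathbf e$ with $u\ge0$ and $\|\mathbf e\|=1$, let
$$\gamma(b)=\frac{G(x+sb\mathbf e)}{G(x)},\qquad k=\frac{1+\ell}{(\nu+1)\ell^2}.$$
Then $\gamma$ is convex, $\sqrt\gamma$ is convex if $\nu\ge3$, and $\lambda u\ge(a,d)$. Since $T\ge2s^2$, (11) gives $\gamma(b)\le(1+b/\sqrt6)^\nu$.

We check the conditions on $k$ with Lemma 3. If $\nu\ge3$, then
$$\frac1{k\nu}=\frac{\nu+1}\nu\cdot\frac{\ell^2}{\ell+1}\le\frac43\cdot\frac94=3.$$
If $\nu\le3$, then $1\le\ell\le8/5$, and $\nu\ge\ell^2+\ell-1$ gives
$$\frac1{k\nu}\le\frac{\ell^3}{\ell^2+\ell-1}\le\frac43 .$$
The last bound holds because $3\ell^3-4\ell^2-4\ell+4$ is convex on $[1,8/5]$ and negative at both ends. So Lemma 4 applies.

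Let $r=\sqrt{\|x+sb\mathbf e\|^2+c}$. By (11), $|\gamma'|/\gamma\le\nu\ell/r$. Thus (7) gives, for almost every $b$,
$$\partial_{\mathbf e}^2W(x+sb\mathbf e,T)\le G(x)\big(\gamma-k\gamma'^2/\gamma\big)(b).$$
We integrate over $b\in[0,u]$ and apply Lemma 4. For every $d\in H$ this yields
$$\big(\nabla W(x+sd,T)-\nabla W(x,T),\,d\big)-sG(x+sd)\le sG(x)\Big(\frac{\|d\|^p-1}q-\frac{(a,d)}2\Big).\tag{12}$$

Now let $d$ be random, with $\mathbf Ed=0$ and $|d|_p\le1$. The right side of (12) has mean at most zero. The mean of the left side is $\frac{d}{ds}\mathbf EW(x+sd,n+s^2)$. Differentiation under the expectation is justified, since $\nabla W$ and $W_t$ grow at most like $\|x\|^{p-1}$ and $\|x\|^{p-2}$. Integration over $s\in[0,1]$ gives (III). Theorem 1 is proved. ∎

*Example 1.* For i.i.d. centered summands and any finite stopping time,
$$\mathbf E|S_\eta|^3\le3\sqrt3\ \mathbf E|\xi(1)|^3\,\mathbf E\eta^{3/2},\qquad \mathbf ES_\eta^4\le(15+6\sqrt6)\,\mathbf E\xi(1)^4\,\mathbf E\eta^2 .$$

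*Example 2.* Let the stopping time $\eta$ have the geometric law with mean $A$. It may depend on the summands. A sum of $\eta$ independent standard exponential variables, independent of $\eta$, is exponential with mean $A$. So $\mathbf E\eta^q\le A^q\,\Gamma(1+q)$ by Jensen's inequality. Hence, uniformly in $A$,
$$|S|_p\le z_p\,\Gamma(1+p/2)^{1/p}\,|\xi(1)|_p/\sigma,\qquad p\ge2 .$$

## 3. Lower bounds

We return to real i.i.d. summands and show that the constants of Theorem 1 cannot be improved.

**Theorem 2.** *Let $p\ge2$. For every centered law of $\xi(1)$ with variance $\sigma^2\in(0,\infty)$,*
$$\sup_\eta\ |S_\eta|_p\big/|\eta|_{p/2}^{1/2}\ge z_p\,\sigma,$$
*where $\eta$ runs over the bounded stopping times. Consequently*
$$B(p)=z_p,$$
*and $z_p$ is already the exact constant for the simple symmetric walk. The term $z_p^2-1$ in (4) cannot be increased.*

**Proof.** We use the square-root boundary of (Novikov, 1971) and (Davis, 1976). Let
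$$\tau=\inf\{t\ge1:\ |Z_t|\le z\sqrt t\}.$$
Suppose that $\mathbf E\tau^q<\infty$. Then $Z^*=\sup_{t\le\tau}|Z_t|$ belongs to $L_p$ by the Burkholder–Davis–Gundy inequality. On the event $\{Z_1>z\}$, the process $h_p(Z_{t\wedge\tau},t\wedge\tau)$, $t\ge1$, is a nonnegative local martingale dominated by $C(Z^*)^p$. It starts from a positive value and ends at zero, which is impossible. So $\mathbf E\tau^q=\infty$.

For an integer $R>1$ put $\tau_R=\tau\wedge R$. On $\{\tau>1\}$ we have $|Z_{\tau_R}|\ge z\sqrt{\tau_R}$, and therefore
$$\mathbf E|Z_{\tau_R}|^p\ge z^p(\mathbf E\tau_R^q-1).$$
Define
$$\eta_j=\min\{n\ge j:\ |S_n|\le z\sigma\sqrt n\}\wedge Rj .$$
Almost surely on $\{\tau<\infty\}$, the Brownian path visits the open region $|x|<z\sqrt t$ immediately after $\tau$. Hence Donsker's theorem gives
$$\big(\eta_j/j,\ S_{\eta_j}/(\sigma\sqrt j)\big)\Rightarrow(\tau_R,Z_{\tau_R}).$$
By Fatou's lemma and bounded convergence,
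$$\liminf_{j\to\infty}\frac{\mathbf E|S_{\eta_j}|^p}{\mathbf E\eta_j^q}\ge\sigma^pz^p\Big(1-\frac1{\mathbf E\tau_R^q}\Big).$$
Letting $R\to\infty$ proves the first claim.

For the simple symmetric walk $\sigma=|\xi(1)|_p=1$, so Theorem 1 gives $B(p)=z_p$. For this walk and $\eta\equiv1$, inequality (4) is an equality. ∎

## 4. Exponential tail bound for the normed sum

Following (Migdashiev and Ostrovsky, 2004), for $a>0$ and real $b$ put
$$\|\zeta\|_{a,b}=\sup_{p\ge2}|\zeta|_p\,p^{-1/a}\log^{b/a}p .$$

**Theorem 3.** *Let the summands be i.i.d. and centered, with $\|\xi(1)\|_{a,b}<\infty$. Let $\eta$ be a stopping time with mean $A$ and $\|\eta\|_{m,r}<\infty$. Define $M$, $L$, $D$ by*
$$\frac1M=\frac12+\frac1a+\frac1{2m},\qquad \frac LM=\frac ba+\frac r{2m},\qquad D=\frac2\sigma\,\|\xi(1)\|_{a,b}\,\|\eta/A\|_{m,r}^{1/2}.$$
*Then $\|S\|_{M,L}\le D$. In particular, if $b=r=0$, then*
$$\mathbf P(|S|\ge x)\le\exp\Big(-\frac{(x/D)^M}{eM}\Big),\qquad x\ge(2e)^{1/M}D .$$

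**Proof.** By (5) and the bound $\ell\le3$ from Step 2 and Lemma 3, we have $z_p\le2\sqrt p$. Theorem 1 and $|\eta|_{p/2}\le|\eta|_p$ then give
$$|S|_p\le D\,p^{1/M}\log^{-L/M}p,\qquad p\ge2 .$$
For the tail bound, apply Markov's inequality with $p=(x/D)^M/e$. ∎

In Theorem 4 of (Migdashiev and Ostrovsky, 2004), the reciprocal of the exponent has the term $1$ where we have $1/2$. With a larger $D$, Theorem 3 also follows from (Klass, 1988). We do not claim that the exponent $M$ is optimal.
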